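# Optimal Convex Phase Transitions with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured sparsity model is a family of $m$ admissible supports of size $k$. Phase transitions for such models have been studied by keeping the cross polytope and counting only its admissible faces. This article lets the convex body depend on the model, though not on the Gaussian measurement matrix, and determines the best thresholds that can then be reached. For every sequence of models with $(\log m)/k\to\infty$, the optimal weak threshold is $(2+o(1))\log m$ measurements and the optimal strong threshold is $(2e+o(1))\log m$. One polytope attains both, and no convex regularizer improves on either. Without the growth condition, both thresholds have order $k+\log m$. The upper bounds extend to all finite unions of rational subspaces, with $m$ replaced by the sum of their heights. The results are applied to block-sparse, tree-sparse and piecewise constant signals, and to signals that are sparse in an integer dictionary. No efficient algorithm for the polytope is claimed.

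## 1 Introduction

Many high-dimensional problems pass abruptly from failure to success as the amount of data grows. In compressed sensing (CS), Donoho and Tanner explained this through random projections of the cross polytope [2]. In the highly undersampled regime, $\ell_1$ minimization recovers a given $k$-sparse vector in $\mathbb R^N$ from about $2k\log(N/k)$ measurements. It recovers all such vectors at once from about $2ek\log(N/k)$. These are the weak and strong thresholds. To first order they equal $2\log\binom Nk$ and $2e\log\binom Nk$, which suggests that the number of supports is what matters.

Structured signals have far fewer supports. Blumensath and Davies [4] and Baraniuk et al. [5] showed that $O(k+\log m)$ measurements stably embed a union of $m$ subspaces of dimension $k$, and the decoders in [5] use nonconvex projections onto the model. Convex penalties have been designed for particular structures, including groups [6], submodular costs [7] and totally unimodular constraints [8]. Amelunxen et al. located the phase transition for one signal and one given convex regularizer [3]. Traonmilin, Gribonval and Vaiter asked which convex regularizer is best for a model, and answered this for sparse vectors and low-rank matrices under criteria based on restricted isometry [9].

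The starting point of this article is the work of Zhang and Liu [1]. They asked where the phase transition of structured sparse signals lies, and inserted the number of admissible subspaces into the Donoho–Tanner face count. They also observed that the weak threshold does not move. The reason is that the cross polytope treats all supports alike: even a tree-sparse signal costs about $2k\log(N/k)$ measurements, although there are fewer than $4^k$ trees. This leads to the following question:

**If the polytope may be adapted to the model, what are the best possible weak and strong thresholds? Does the number of subspaces alone determine them?**

We show that it does, to first order, for Gaussian measurements and every sparsity model with $(\log m)/k\to\infty$. The thresholds are $2\log m$ and $2e\log m$, however the supports overlap and whatever the ambient dimension (Theorem 1). The lower bounds hold for every convex regularizer chosen before the matrix is drawn. They concern the actual probability of recovery, rather than the expected number of lost faces. The construction also gives simultaneous exact recovery on unions of subspaces spanned by integer vectors, at a cost that depends logarithmically on their heights (Theorem 2).

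Section 2 collects the tools. Section 3 proves the theorems and applies them to specific models.

## 2 Theoretical Framework

Throughout, $A$ is an $n\times N$ matrix with independent standard normal entries, and $g$ is a standard normal vector in $\mathbb R^N$ with law $\gamma$. The norm $\|\cdot\|$ is Euclidean, $B_2$ is its unit ball, and logarithms are natural. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

### 2.1 Convex Bodies and Their Random Projections

A *regularizer* is a convex function $f:\mathbb R^N\to\mathbb R$ that does not depend on $A$. It *recovers* $x$ if $x$ is the unique solution of

$$\min_y f(y)\quad\text{subject to}\quad Ay=Ax. \qquad\text{(Equation 1)}$$

If $f$ is a norm and $f(x)=1$, this says that no other point of the unit ball has the same projection as $x$. We use four known facts.

**Fact 1 (conic integral geometry [3][10]).** Let $K$ be a closed convex cone with Euclidean projection $\Pi_K$. Let $\nu\in\{0,\dots,N\}$ be distributed according to the intrinsic volumes of $K$. Then $\|\Pi_Kg\|^2$ has the mixture law $\chi^2_\nu$, and

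$$\mathbb P(\ker A\cap K\ne\{0\})\le 2\,\mathbb P(\nu>n).$$

The inequality follows from the Crofton formula when $K$ is not a subspace, and is immediate when it is.

**Fact 2 (Gordon [11]).** For a compact set $T$, write $h_T(y)=\max_{x\in T}\langle x,y\rangle$ and $w(T)=\mathbb E\,h_T(g)$. If $T\subset bB_2$, then

$$\mathbb E\min_{\|u\|=1}h_T(A^{\mathsf T}u)\ge w(T)-b\sqrt n .$$

**Fact 3 (Gaussian concentration [12]).** A 1-Lipschitz function $R$ of a standard normal vector has variance at most 1, and $\mathbb P(R\le \mathbb ER-t)\le e^{-t^2/2}$ for $t\ge0$.

**Fact 4.** For a closed set $B$ with $\gamma(B)>0$ and any $t>0$,

$$\mathbb E\exp\Big(\frac{t}{2(1+t)}\operatorname{dist}(g,B)^2\Big)\le\gamma(B)^{-t}.$$

This follows by Maurey's argument [13]. With $a=1/(1+t)$, the Gaussian density $\phi$ satisfies

$$\phi(ax+(1-a)y)=\phi(x)^a\phi(y)^{1-a}e^{a(1-a)\|x-y\|^2/2}.$$

One then applies the Prékopa–Leindler inequality to $\phi\, e^{(1-a)\operatorname{dist}(\cdot,B)^2/2}$, $\phi\mathbf 1_B$ and $\phi$.

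### 2.2 Unions of Subspaces and Structured Sparsity

A *sparsity model* is a family $\mathcal M$ of $m\ge1$ distinct subsets of $\{1,\dots,N\}$, each of size $k\ge1$. Its signal set is $\Sigma=\bigcup_{S\in\mathcal M}\mathbb R^S$, where $\mathbb R^S$ consists of all real vectors supported in $S$. We write $L=\log m$.

More generally, a subspace $V$ is *rational* if it is spanned by integer vectors. Its *height* $\operatorname{ht}(V)$ is the covolume in $V$ of the lattice $V\cap\mathbb Z^N$ [14]. Heights are at least 1, and coordinate subspaces have height 1.

The link between counting supports and random weights comes from Barvinok and Samorodnitsky.

**Fact 5 ([15], Theorem 3.1).** Let $\xi_1,\dots,\xi_N$ be independent with $\mathbb P(\xi_i>t)=1/(1+e^t)$. Every sparsity model satisfies

$$L\le \mathbb E\max_{S\in\mathcal M}\sum_{i\in S}\xi_i .$$

## 3 Optimal Phase Transitions of Model-Based Signals

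### 3.1 General theory of the optimal thresholds

We begin with the direct definitions. The *optimal weak threshold* $n_W$ is the least $n$ for which some regularizer recovers each individual $x\in\Sigma$ with probability at least $1/2$. The *optimal strong threshold* $n_S$ is the least $n$ for which some regularizer, with probability at least $1/2$, recovers all $x\in\Sigma$ simultaneously.

**Theorem 1.** *Consider any sequence of sparsity models with $L/k\to\infty$, and fix $\varepsilon>0$.*

*(a) There are norms $f$, depending only on the models and having polytopes as unit balls, such that:*

- *if $n\ge(2+\varepsilon)L$, then $\inf_{x\in\Sigma}\mathbb P(f\text{ recovers }x)\to1$;*
- *if $n\ge(2e+\varepsilon)L$, then $\mathbb P(f\text{ recovers all }x\in\Sigma)\to1$.*

*(b) For every choice of regularizers $f$:*

- *if $n\le(2-\varepsilon)L$, then $\inf_{x\in\Sigma}\mathbb P(f\text{ recovers }x)\to0$;*
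- *if $n\le(2e-\varepsilon)L$, then $\mathbb P(f\text{ recovers all }x\in\Sigma)\to0$.*

*In particular,*

$$n_W\sim2\log m,\qquad n_S\sim2e\log m. \qquad\text{(Equation 2)}$$

Part (a) is a special case of a finite-sample result.

**Theorem 2.** *Let $\Sigma$ be a union of nonzero rational subspaces $V_1,\dots,V_m\subset\mathbb R^N$ of dimension at most $k$, and let $H=\sum_j\operatorname{ht}(V_j)$. For $\tau\in(0,1]$ and $\theta\in(0,1)$, put*

$$s=\sqrt{\frac{2\pi(1+\tau^2/4)}{\theta\tau^2}},\qquad \Lambda=\Big(1+\frac\tau2\Big)^2\Big(\log2+\frac{\log(2H)+k\log(1+s)}{1-\theta}\Big). \qquad\text{(Equation 3)}$$

*There is a norm $f$, whose unit ball is a polytope, such that for each $x\in\Sigma$ and each $n>2\Lambda$,*

$$\mathbb P(f\text{ fails to recover }x)\le2\exp\big(-(\sqrt{n/2}-\sqrt\Lambda)^2\big), \qquad\text{(Equation 4)}$$

*and for each $n$,*

$$\mathbb P(f\text{ fails to recover some }x\in\Sigma)\le\tfrac12\exp(e\Lambda-n/2). \qquad\text{(Equation 5)}$$

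To see the size of $\Lambda$, put $\lambda=2+(\log H)/k$ and take $\tau=\theta=1/\lambda$. Then $\log(1+s)=O(\log\lambda)$ and $(1+\tau/2)^2/(1-\theta)=1+O(1/\lambda)$. Since $\log H\le k\lambda$, we obtain

$$\Lambda=\log H+O\Big(k\log\Big(2+\frac{\log H}k\Big)\Big) \qquad\text{(Equation 6)}$$

with an absolute implied constant.

#### 3.1.1 Construction of the polytope

The facet normals of the polytope will be points of a grid. The projection of the grid onto a rational subspace takes few likely values. We can therefore discard grid points until every remaining value is shared by a set of substantial probability. Each signal then lies on a large set of facets, and only a limited number of such sets occur.

Let $Z\in\tau\mathbb Z^N$ be the random rounding of $g$. Given $g$, its coordinates are independent, $Z_i$ is one of the two multiples of $\tau$ adjacent to $g_i$, and $\mathbb E[Z_i\mid g]=g_i$. The *mass* of a set $F$ is $\mathbb P(Z\in F)$. Let $P_j$ be the orthogonal projection onto $V_j$, and put

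$$Q=H(1+s)^k,\qquad p=(2Q)^{-1/(1-\theta)},\qquad \ell=\log(2/p).$$

Thus $\Lambda=(1+\tau/2)^2\ell$.

**Lemma 1.** $\displaystyle\sum_{j=1}^m\sum_v\mathbb P(P_jZ=v)^\theta\le Q$.

*Proof.* Put $\sigma^2=1+\tau^2/4$. Hoeffding's lemma, applied conditionally on $g$, gives $\mathbb Ee^{\langle y,Z\rangle}\le e^{\sigma^2\|y\|^2/2}$ for all $y$. If $P_jZ=v$, then $\langle Z,v\rangle=\|v\|^2$. Hence

$$\mathbb P(P_jZ=v)\le e^{-\|v\|^2/(2\sigma^2)}.$$

Let $\Gamma=V_j\cap\mathbb Z^N$ and $d=\dim V_j$. For $u\in\Gamma$ we have $\langle P_jZ,u\rangle=\langle Z,u\rangle\in\tau\mathbb Z$. So $P_jZ/\tau$ belongs to the dual lattice $\Gamma^*\subset V_j$. By the definition of $s$ and Poisson summation,

$$\sum_v\mathbb P(P_jZ=v)^\theta\le\sum_{y\in\Gamma^*}e^{-\pi\|y\|^2/s^2}=\operatorname{ht}(V_j)\,s^d\sum_{u\in\Gamma}e^{-\pi s^2\|u\|^2}.$$

Choose $d$ coordinates onto which $V_j$ projects injectively. This projection embeds $\Gamma$ in $\mathbb Z^d$ without increasing norms. The last sum is therefore at most $(\sum_{i\in\mathbb Z}e^{-\pi s^2i^2})^d\le(1+1/s)^d$. Summing over $j$ proves the lemma. ∎

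A *fiber* of a set $D\subset\tau\mathbb Z^N$ is a nonempty set of the form $\{y\in D:P_jy=v\}$. The next proof is the familiar argument that extracts a subgraph of large minimum degree from a dense graph.

**Lemma 2.** *There is a finite set $D=-D\subset\tau\mathbb Z^N$ that spans $\mathbb R^N$ and has at most $1/(2p)$ fibers, each of mass at least $p$.*

*Proof.* Start from a finite symmetric set $D_0$ of mass at least $0.95$. As long as the current set has a fiber of mass less than $p$, delete that fiber. Call the final set $D$.

Each pair $(j,v)$ causes at most one deletion. The mass of that deletion is at most

$$\min\{p,\mathbb P(P_jZ=v)\}\le p^{1-\theta}\,\mathbb P(P_jZ=v)^\theta.$$

By Lemma 1, the total deleted mass is at most $p^{1-\theta}Q=1/2$. So $D$ has mass at least $0.45$.

The coordinates of $Z$ are independent, and for $a\in\tau\mathbb Z$,

$$\mathbb P(Z_i=a)=\mathbb E(1-|g_i-a|/\tau)_+\le\tau/\sqrt{2\pi}<0.4.$$

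Conditioning on all coordinates but one shows that every hyperplane has mass less than $0.4$. Hence $D$ spans $\mathbb R^N$.

A subset of $D_0$ whose fibers all have mass at least $p$ cannot lose a point in any deletion. Since the law of $Z$ is symmetric, $-D$ is such a subset, so $-D=D$.

Finally, every pair $(j,v)$ that gives a fiber of $D$ satisfies $\mathbb P(P_jZ=v)\ge p$. By Lemma 1 there are at most $Qp^{-\theta}=1/(2p)$ such pairs. ∎

**Lemma 3.** *Let $F\subset\tau\mathbb Z^N$ be a finite set of mass at least $p$, and let $K_F=\{z:\langle y,z\rangle\le0\text{ for all }y\in F\}$. For every $t>0$,*

$$\mathbb P(\ker A\cap K_F\ne\{0\})\le2(1+t)^{-n/2}e^{t\Lambda}. \qquad\text{(Equation 7)}$$

*Proof.* Put $r=\tau\sqrt{\ell/2}$ and $B=\operatorname{conv}F+rB_2$. If $g\notin B$, there is a unit vector $u$ with $\langle u,y-g\rangle\ge r$ for all $y\in F$. Hoeffding's inequality then gives

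$$\mathbb P(Z\in F\mid g)\le e^{-2r^2/\tau^2}=p/2.$$

Consequently $\gamma(B)\ge p/2=e^{-\ell}$.

Let $\Delta=\operatorname{dist}(g,B)$. The polar cone $K_F^\circ$ contains $\operatorname{conv}F$, so

$$\|\Pi_{K_F}g\|=\operatorname{dist}(g,K_F^\circ)\le\Delta+r.$$

Put $t'=(1+\tau/2)t$, so that $1/t-1/t'=\tau/(2t')$. By the Cauchy–Schwarz inequality,

$$\frac{(\Delta+r)^2}{1+1/t}\le\frac{\Delta^2}{1+1/t'}+\frac{r^2}{1/t-1/t'}=\frac{t'}{1+t'}\Delta^2+\tau t'\ell .$$

Facts 1 and 4 now give

$$\mathbb E(1+t)^{\nu/2}=\mathbb E\exp\Big(\frac{t}{2(1+t)}\|\Pi_{K_F}g\|^2\Big)\le e^{t'\ell+\tau t'\ell/2}=e^{t\Lambda}.$$

Markov's inequality and the second part of Fact 1 yield (7). ∎

*Proof of Theorem 2.* With $D$ from Lemma 2, define

$$f(x)=\max_{y\in D}\langle x,y\rangle. \qquad\text{(Equation 8)}$$

This is a norm, and its unit ball is a centrally symmetric polytope.

Let $x\in V_j$, let $y_0$ attain the maximum in (8), and let $F=\{y\in D:P_jy=P_jy_0\}$. Every $y\in F$ satisfies $\langle x,y\rangle=f(x)$, and hence $f(x+z)\ge f(x)+\langle y,z\rangle$ for all $z$. Thus $f(x+z)\le f(x)$ forces $z\in K_F$. It follows that $x$ is recovered whenever $\ker A\cap K_F=\{0\}$.

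For (4), apply Lemma 3 with $1+t=u:=n/(2\Lambda)$. The resulting bound is $2\exp(-\Lambda(u\log u-u+1))$, and $u\log u-u+1\ge(\sqrt u-1)^2$.

For (5), apply Lemma 3 with $1+t=e$ to every fiber. The failure probability is at most

$$\frac1{2p}\cdot2e^{-n/2+(e-1)\Lambda}=\tfrac12e^{\ell-n/2+(e-1)\Lambda}\le\tfrac12e^{e\Lambda-n/2}.$$

This proves the theorem. ∎

*Proof of Theorem 1(a).* For a sparsity model, $H=m$. If $L/k\to\infty$, then $L\to\infty$, and (6) gives $\Lambda=(1+o(1))L$. The claims follow from (4) and (5). ∎

#### 3.1.2 Lower bounds for all convex regularizers

In this subsection $L/k\to\infty$, and "with high probability" means with probability tending to 1. We first show that the projected convex hull of any sufficiently wide part of the model contains a ball of radius nearly $\sqrt{2L}$. We then find a signal, at least as costly as every point of that part, whose image lies in the ball.

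Put $M(g)=\max_{S\in\mathcal M}\|g_S\|$. This is the support function of $\Sigma\cap B_2$.

**Lemma 4.** $\mathbb EM(g)\ge(1-o(1))\sqrt{2L}$.

*Proof.* Fix $\eta>0$. There is $c_\eta\ge0$ such that $\mathbb P(\frac{1+\eta}2g_1^2>t)\ge e^{-t-c_\eta}$ for all $t\ge0$. Hence $\xi_i$ is stochastically dominated by $\frac{1+\eta}2g_i^2+c_\eta$. Fact 5 gives

$$L\le\tfrac{1+\eta}2\,\mathbb EM^2+c_\eta k.$$

Since $\operatorname{Var}M\le1$, $k=o(L)$ and $\eta$ is arbitrary, the lemma follows. ∎

Call a set $T$ *solid* if $x\in T$ and $|y_i|\le|x_i|$ for all $i$ imply $y\in T$.

**Lemma 5.** *Let $T\subset\Sigma\cap B_2$ be compact and solid, with $w(T)\ge(1-o(1))\sqrt{2L}$. Let $n\le6L$ and fix $\eta\in(0,1)$. With high probability, every vector in $\mathbb R^n$ of norm at most $(1-\eta)\sqrt{2L}$ equals $Ay$ for some $y\in\operatorname{conv}T$ with $\|y\|<1$.*

*Proof.* Fix an integer $r\ge12/\eta^2$. Assign each coordinate independently and uniformly to one of $r$ classes $I_1,\dots,I_r$.

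Put $c=\sqrt{2\log r}$. For $t\ge0$ we have $\mathbb P(|g_i|>c+t)\le r^{-1}\mathbb P(|g_i|>t)$. So $|g_i|$ is stochastically dominated by $|g_i|\mathbf 1_{\{i\in I_j\}}+c$.

Because $T$ is solid, $h_T$ is a nondecreasing function of the absolute values of the coordinates. It is also subadditive, and $h_T(c,\dots,c)\le c\sqrt k$. Therefore

$$\mathbb E\,h_T(g_{I_j})\ge w(T)-c\sqrt k,$$

where the expectation includes the partition. Fix a partition for which the average over $j$ of $\mathbb E_g\,h_T(g_{I_j})$ is at least this large, and form the Minkowski average

$$T'=\frac1r\sum_{j=1}^r(T\cap\mathbb R^{I_j})\subset\operatorname{conv}T.$$

The summands have disjoint supports, so $T'\subset r^{-1/2}B_2$. Solidity gives $h_{T\cap\mathbb R^I}(g)=h_T(g_I)$, so $w(T')\ge(1-o(1))\sqrt{2L}$. By Fact 2,

$$\mathbb E\min_{\|u\|=1}h_{T'}(A^{\mathsf T}u)\ge w(T')-\sqrt{6L/r}\ge(1-\eta/2-o(1))\sqrt{2L}.$$

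By Fact 3, the minimum is at least $(1-\eta)\sqrt{2L}$ with high probability. The function $u\mapsto h_{T'}(A^{\mathsf T}u)$ is the support function of $A(\operatorname{conv}T')$. That set therefore contains the stated ball. ∎

The constant $e$ enters through the following estimate.

**Lemma 6.** *For unit vectors $x,x'$ with $q=|\langle x,x'\rangle|$,*

$$\mathbb P\big(\|Ax\|^2\le n/e,\ \|Ax'\|^2\le n/e\big)\le\exp\Big(-\frac{(2-q)n}{2e}\Big). \qquad\text{(Equation 9)}$$

*Proof.* For $t>0$, apply Markov's inequality to $\exp(-\frac t2(\|Ax\|^2+\|Ax'\|^2))$. The probability is at most

$$e^{tn/e}\big[(1+t(1+q))(1+t(1-q))\big]^{-n/2}.$$

Take $t=(e-1)/(1+q)$ and put $z=(1-q)/(1+q)\in[0,1]$. The bound becomes $\exp(-\frac n{2e}(2-q+\psi(z)))$, where

$$\psi(z)=e\log(1+(e-1)z)-(e-1)z-\frac{2z}{1+z}.$$

We have $\psi(0)=\psi(1)=0$. The derivative $\psi'(z)$ has the sign of

$$(e-1)^2(1+z-z^2-z^3)-2-2(e-1)z.$$

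This polynomial is concave on $[0,1]$, positive at 0 and negative at 1. So $\psi$ first increases and then decreases, which gives $\psi\ge0$. ∎

*Proof of Theorem 1(b), weak threshold.* Let $n\le(2-\varepsilon)L$ and $T=\Sigma\cap B_2$. By convexity, $f$ attains its maximum over $T$ at a unit vector $x$, which does not depend on $A$.

For a small fixed $\eta>0$, we have $\|Ax\|\le(1-\eta)\sqrt{2L}$ with high probability. By Lemmas 4 and 5, with high probability there is $y\in\operatorname{conv}T$ with $Ay=Ax$ and $\|y\|<1$. Then $y\ne x$ and $f(y)\le f(x)$, so $x$ is not recovered. ∎

*Proof of Theorem 1(b), strong threshold.* Fix $\eta\in(0,1)$ with $2e(1-\eta)^2\ge2e-\varepsilon$, and put $\beta=(1-\eta)^2L$. Deleting rows of $A$ preserves failure, so we may assume $n=\lfloor2e\beta\rfloor$.

*Step 1: a wide set of cheap signals.* Let $S(g)$ be the support attaining $M(g)$, with ties broken by a fixed order. Put $X=g_{S(g)}/M(g)$, a random unit vector in $\Sigma$.

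Let $\bar f(x)$ be the maximum of $f$ over all sign changes of $x$. This function is convex and invariant under sign changes, so its sublevel sets are solid. Let $a$ be a median of $\bar f(X)$, and define the compact sets

$$T=\{x\in\Sigma\cap B_2:\bar f(x)\le a\},\qquad U=\{x\in\Sigma:\|x\|=1,\ f(x)\ge a\}.$$

With probability at least $1/2$ we have $X\in T$, and then $h_T(g)=M(g)$. Both variables have variance at most 1. Chebyshev's inequality gives $w(T)\ge\mathbb EM-6$, so Lemma 5 applies to $T$.

*Step 2: a spread measure on the costly signals.* By Lemma 4 and Fact 3, the event $\{M^2\ge2(1-\eta)L,\ \bar f(X)\ge a\}$ eventually has probability at least $1/4$. It depends only on the numbers $|g_i|$. Given these numbers, the $k$ signs of $X$ are uniform. Hence

$$\mathcal E=\{M^2\ge2(1-\eta)L,\ f(X)\ge a\}$$

has probability at least $2^{-k-2}$. Let $\mu$ be the law of $X$ given $\mathcal E$. It is supported on $U$.

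On $\mathcal E$, every fixed set $S'$ of size $k$ satisfies $\beta\|X_{S'}\|^2\le\frac{1-\eta}2\|g_{S'}\|^2$. Therefore

$$\int e^{\beta\|x_{S'}\|^2}\,d\mu(x)\le2^{k+2}\eta^{-k/2}.$$

If $x,x'$ have supports $S,S'$, then $|\langle x,x'\rangle|\le\frac12(\|x_{S'}\|^2+\|x'_S\|^2)$. The Cauchy–Schwarz inequality now gives

$$\iint e^{\beta|\langle x,x'\rangle|}\,d\mu(x)\,d\mu(x')\le2^{k+2}\eta^{-k/2}=e^{o(L)}. \qquad\text{(Equation 10)}$$

*Step 3: a costly signal with a short image.* We combine a weak second moment bound with concentration, a device due to Frieze [16]. Let

$$Y=\mu\{x:\|Ax\|^2\le n/e\}.$$

By Cramér's theorem, $\mathbb EY=\mathbb P(\chi^2_n\le n/e)=e^{-n/(2e)+o(L)}$. Since $n/(2e)\le\beta$, (9) and (10) give $\mathbb EY^2\le e^{-n/e+o(L)}$. Hence

$$\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge e^{-o(L)}.$$

The function $R(A)=\min_{x\in U}\|Ax\|$ is 1-Lipschitz, and $Y>0$ implies $R\le\sqrt{n/e}$. By Fact 3,

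$$\mathbb ER\le\sqrt{n/e}+o(\sqrt L)\le(1-\eta+o(1))\sqrt{2L}.$$

So with high probability some $x\in U$ has $\|Ax\|\le(1-\eta/2)\sqrt{2L}$.

*Step 4: failure.* By Lemma 5 with $\eta/2$ in place of $\eta$, with high probability this image equals $Ay$ for some $y\in\operatorname{conv}T$ with $\|y\|<1$. Then $y\neq x$ and $f(y)\le\bar f(y)\le a\le f(x)$. So $x$ is not recovered. ∎

The same arguments give the order of both thresholds without a growth condition.

**Corollary 1.** *There are absolute constants $c_1,c_2>0$ such that every sparsity model satisfies*

$$\max\{k,\ c_1(k+L)\}\le n_W\le n_S\le c_2(k+L).$$

*Proof.* By (5) and (6), $n_S\le\lceil2e\Lambda\rceil=O(k+L)$.

For the lower bound, let $x\in\mathbb R^S$ be a unit vector that maximizes $f$ over $\Sigma\cap B_2$. If $n<k$, then almost surely $\ker A\cap\mathbb R^S$ contains a vector $z$ with $\langle x,z\rangle<0$. For small $t>0$ the point $x+tz$ lies in $\Sigma\cap B_2$, so $x$ is not recovered. Thus $n_W\ge k$.

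Theorem 1(b) with $\varepsilon=1$ shows that $n_W>L$ whenever $L/k$ exceeds an absolute constant. The two lower bounds together give the claim. ∎

### 3.2 Optimal phase transition of block-sparse signals

In the clustered model of Cevher et al. [17], a support has $k$ elements that form $C$ runs of unknown lengths and positions. The number of supports is

$$m=\binom{N+1-k}{C}\binom{k-1}{C-1}.$$

Assume $k\le N/2$. The logarithm of the first factor is $C\log(N/C)+O(C)$. The second factor lies between 1 and $2^k$, and $0\le C\log(k/C)\le k$. Hence $L=C\log(N/k)+O(k)$, and Theorem 1 gives the following.

**Corollary 2.** *If $C/k\to\zeta\in(0,1]$ and $N/k\to\infty$, then $n_W\sim2\zeta k\log(N/k)$ and $n_S\sim2e\zeta k\log(N/k)$.*

In the coordinates $\delta=n/N$ and $\rho=k/n$, these thresholds read

$$\rho_W\sim\frac1{2\zeta\log(1/\delta)},\qquad\rho_S\sim\frac1{2e\zeta\log(1/\delta)},\qquad\delta\to0. \qquad\text{(Equation 11)}$$

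The expression obtained in [1] for the cross polytope is asymptotic to $1/(2e\log(1/\delta))$ for every $\zeta$. In (11), the clustering changes the leading term by the factor $1/\zeta$. When $\zeta<1/e$, the adapted polytope recovers all block-sparse signals from fewer measurements than the cross polytope needs for a single $k$-sparse signal.

### 3.3 Optimal phase transition of tree-sparse signals

In the model of Baraniuk et al. [5], a support is a rooted connected subtree with $k$ nodes in a binary wavelet tree. The number of supports is at most the Catalan number $\binom{2k}k/(k+1)$, so $2m\le4^k$.

Take $\tau=1/5$ and $\theta=1/10$ in (3). Then $s<40$ and $\Lambda\le6.86k+0.84$. Substituting into (5) gives the following.

**Corollary 3.** *For the binary tree model there is a norm, with a polytope as its unit ball, that recovers all signals with probability at least $1-5e^{-k/3}$ whenever $n\ge38k$. This holds for every $N$.*

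Thus the optimal strong threshold stays bounded away from $\rho=0$ as $\delta\to0$, whereas both thresholds of the cross polytope tend to zero [2]. For comparison, Cartis and Thompson proved asymptotic recovery from $n>50k$ measurements, for a signal independent of the matrix, by the nonconvex but practical method of iterative tree projection [18].

### 3.4 Piecewise constant and dictionary-sparse signals

Theorem 2 also covers models whose subspaces are not aligned with the coordinates.

Consider signals that are constant on each of $k$ intervals partitioning $\{1,\dots,N\}$. There are $\binom{N-1}{k-1}\le(eN/k)^k$ such subspaces. The indicator vectors of the intervals form an orthogonal basis of the corresponding integer lattice. If the lengths are $N_1,\dots,N_k$, the height is $\prod_i\sqrt{N_i}\le(N/k)^{k/2}$. Hence $\log H\le\frac32k\log(N/k)+k$.

Next consider combinations of $k$ atoms from a dictionary of $J\ge k$ nonzero integer vectors, each of norm at most $R$. Each subspace has a basis of atoms. By Hadamard's inequality, this basis generates a sublattice of covolume at most $R^k$, and the height is no larger. Hence $\log H\le k\log(eJR/k)$.

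Equations (5) and (6) now give the following.

**Corollary 4.** *(a) Fix $\varepsilon>0$. As $N/k\to\infty$, a single norm recovers all piecewise constant signals with $k$ pieces from $n\ge(3e+\varepsilon)k\log(N/k)$ measurements, with probability tending to 1.*

*(b) There is an absolute constant $c$ with the following property. For every integer dictionary as above, a single norm recovers all real combinations of $k$ atoms with probability at least $1-e^{-n/4}$ whenever $n\ge ck\log(eJR/k)$.*

For $k\ge3$, the order in (a) is optimal by Theorem 1(b), because the model contains all $\lfloor(k-1)/2\rfloor$-sparse vectors. Total variation minimization needs on the order of $\sqrt{kN}$ measurements in the worst case, up to logarithmic factors [19]. Part (b) recovers the signal, not its coefficients, and requires no incoherence or linear independence of the atoms.

## 4 Discussion

The proof shows where the two constants come from. When $L/k\to\infty$, each fiber has mass at least $m^{-1-o(1)}$, so by Lemma 3 its failure probability is bounded by a Poisson-type tail with mean about $\log m$, evaluated at $n/2$. This tail becomes small at $n=2\log m$. It falls to about $1/m$, as needed to control all fibers at once, at $n=2e\log m$. The lower bounds show that no convex body can profit from overlaps between supports at this order.

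The weak threshold is not caused by a few exceptional supports. Suppose $L/k\to\infty$ and $n\le(2-\varepsilon)L$ with $0<\varepsilon<2$. Call a support good if each of its signals is recovered with probability at least $1/2$. Eventually there are fewer than $m^{1-\varepsilon/4}$ good supports. Otherwise their number $m'$ would satisfy $n\le(2-\varepsilon/2)\log m'$, contradicting Theorem 1(b) for that subfamily.

## 5 Conclusion

For Gaussian measurements and every sparsity model with $(\log m)/k\to\infty$, the number of supports determines the optimal convex phase transitions. They occur at $(2+o(1))\log m$ and $(2e+o(1))\log m$, and one polytope attains both.

Three questions remain open here. First, when $\log m$ is comparable to $k$, as for binary trees, the thresholds are determined only up to constant factors. Second, the polytope is described by exponentially many inequalities, and we do not know for which models an efficiently computable norm reaches the same thresholds. Third, Theorem 2 assumes rational subspaces and pays for their heights. We do not know whether its strong bound holds with $H$ replaced by $m$ for arbitrary real subspaces.
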